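# Regularized gap functions for vector quasi-equilibrium problems: Directional differentiability and geometry of the space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lagrangian gap function of a convex vector quasi-equilibrium problem is regularized by a convex superlinear function of $y-x$, fixed independently of the problem. We determine the Banach spaces in which some such term always yields a directionally differentiable gap function. For continuously differentiable data they are the reflexive spaces. For data whose derivative is uniformly continuous on bounded sets, the answer depends on the $s$-norm that normalizes the multipliers. If $s=1$ or $s=\infty$, every space qualifies. If $1<s<\infty$ and arbitrary cones are allowed, a space qualifies iff it has an equivalent norm with Gâteaux differentiable dual norm.

**Keywords:** Vector quasi-equilibrium problems, gap function, directional derivative, reflexivity.

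## 1 Introduction

A gap function turns an equilibrium problem into a minimization problem, and descent methods for the latter require at least directional derivatives. For variational inequalities in $\mathbb R^n$ these are obtained by means of a regularizing term [6, 17]. In this paper we determine how far that device extends to vector quasi-equilibrium problems in a real Banach space $X\neq\{0\}$.

The problem (for short, $VQEP$) is to find $x^*\in K(x^*)$ such that
$$-f(x^*,y)\notin C\setminus\{0\}\quad\forall y\in K(x^*),\qquad K(x):=\{y\in X: g(x,y)\in D\}.$$
Here $f:X\times X\to\mathbb R^p$, $g:X\times X\to\mathbb R^m$, $C$ is a convex cone with pointed closure, and $D$ is a closed convex cone. We allow $m=0$. Let $C^*,D^*$ be the positive polars, fix $1\le s\le\infty$, and put
$$G:=(-f,g),\qquad S:=\{z=(\mu,\lambda)\in C^*\times D^*:\|z\|_s=1\}.$$
Mastroeni, Panicucci, Passacantando and Yao [10, Theorem 4.1] proved, under convexity and regularity assumptions, that
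$$\psi(x):=\min_{z\in S}\sup_{y\in X}\langle z,G(x,y)\rangle$$
is a gap function: on $K^0:=\{x:x\in K(x)\}$ it is nonnegative and vanishes exactly at the solutions. They close by asserting, without proof or explicit hypotheses, that a suitable regularizing term produces a directionally differentiable gap function. We find the range of validity of this assertion when the term is chosen before the problem, as in [6].

A *kernel* is a convex function $h:X\to\mathbb R$, bounded on bounded sets, such that
$$h(0)=0,\qquad \lim_{d\to0}h(d)/\|d\|=0,\qquad \lim_{\|d\|\to\infty}h(d)/\|d\|=+\infty .$$
The regularized gap function is
$$\psi_h(x):=\min_{z\in S}\sup_{y\in X}\,[\langle z,G(x,y)\rangle-h(y-x)].$$
All problems below are *convex*: $f(x,x)=0$, and $\langle z,G(x,\cdot)\rangle$ is concave for all $x\in X$ and $z\in S$. A problem is *smooth* if $G$ is continuously Fréchet differentiable. It is *uniformly smooth* if, in addition, $G'$ is uniformly continuous on bounded sets. A kernel is *adequate* for a class of problems if, for each of them, $\psi_h$ has a finite one-sided derivative at every point in every direction. The classes in the following theorem include all choices of $p,m,C,D$.

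**Theorem 1.1.**

1. *For each $s\in[1,\infty]$, there is a kernel adequate for the smooth problems iff $X$ is reflexive.*
2. *If $s\in\{1,\infty\}$, every kernel on every Banach space is adequate for the uniformly smooth problems.*
3. *If $1<s<\infty$, a kernel $h$ is adequate for the uniformly smooth problems iff its conjugate $h^*$ is Gâteaux differentiable on $X^*$. Such a kernel exists iff $X$ has an equivalent norm whose dual norm is Gâteaux differentiable away from $0$.*

The negative parts are proved with scalar quasi-variational inequalities that have a constant operator and satisfy the Slater condition, so that [10, Theorem 4.1] applies to them. In a nonreflexive space, one real-analytic constraint can make $\psi_h$ nowhere directionally differentiable. The counterexample for part 3 uses a nonpolyhedral cone. If $X$ contains $\ell^1$, as $L^1[0,1]$, $L^\infty[0,1]$ and $C[0,1]$ do, three ordinary inequalities suffice.

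In finite dimensions, the smoothness of regularized gap functions is studied in [13, 8] for quasi-variational inequalities and in [14] for multiobjective optimization. See also [7] for directional derivatives of merit functions in vector optimization. The usual tools are the theorems of Danskin [2] and Mills [11] and their extensions [1], which rely on compactness. Our positive results adapt their arguments to suprema that need not be attained. Links between smoothness of conjugates and geometry of the space are classical [4], but they concern two-sided derivatives: a continuous convex function always has one-sided ones. The idea of destroying a one-sided derivative by a polygon with infinitely many vertices comes from the examples of Kruskal [9] and Shapiro [12] on metric projections. To our knowledge, the characterizations in Theorem 1.1 are new.

Section 2 contains the properties of $\psi_h$ that hold in every space. Section 3 proves part 1 of Theorem 1.1. Section 4 proves parts 2 and 3 and extends the counterexamples to terms $H(x,y)$ that are not translation invariant.

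We write $\xi(d)$ and $a(\xi)$ for $d\in X$, $\xi\in X^*$, $a\in X^{**}$, and $\mathbf 1:=(1,1,1)$. The conjugate $h^*(\xi):=\sup_d[\xi(d)-h(d)]$ of a kernel is finite, continuous and superlinear at infinity. It vanishes at $0$ and is positive elsewhere. Hence
$$a(\xi)\ge h^*(\xi)\ge0\qquad\forall a\in\partial h^*(\xi)\subseteq X^{**}.\tag{1}$$
We use Ekeland's principle [5] in the following form. If $\varphi$ is continuous and bounded below on a Banach space, then for any $u_0$ and $\varepsilon>0$ there is $u$ with $\varphi(u)\le\varphi(u_0)$ and $\varphi\ge\varphi(u)-\varepsilon\|\cdot-u\|$. For convex $\varphi$, the set $\partial\varphi(u)$ then contains an element of norm at most $\varepsilon$.

## 2 Regularization of the gap function

For a smooth problem put
$$Q(x,z,d):=\langle z,G(x,x+d)\rangle,\qquad V(x,z):=\sup_d\,[Q(x,z,d)-h(d)],$$
so that $\psi_h(x)=\min_{z\in S}V(x,z)$. By concavity, every point has a neighbourhood $U$ on which $Q(x,z,d)\le Q(x,z,0)+M\|d\|$, with $M$ independent of $z\in S$. Since $h$ is superlinear, $V$ is finite and there is $R$ such that
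$$Q(x,z,d)-h(d)<V(x,z)-1\qquad(x\in U,\ z\in S,\ \|d\|>R).\tag{2}$$

**Proposition 2.1.** *For every smooth problem and every kernel, $\psi_h$ is continuous. On $K^0$ it is nonnegative and has the same zeros as $\psi$.*

**Proof.** The function $V$ is lower semicontinuous. Fix $(x,z)$ and $\varepsilon>0$. By Ekeland's principle and (2), there are $\bar d$ and $\xi\in\partial h(\bar d)$ with $\|\bar d\|\le R$ and $\|\xi-\nabla_dQ(x,z,\bar d)\|\le\varepsilon$. Linearizing both $Q$ and $h$ at $\bar d$ gives, for $x'$ near $x$,
$$V(x',z')\le Q(x',z',\bar d)-h(\bar d)+2R\,\|\nabla_dQ(x',z',\bar d)-\xi\|.$$
The upper limit as $(x',z')\to(x,z)$ is at most $V(x,z)+2R\varepsilon$. Thus $V$ is continuous, and so is $\psi_h$, because $S$ is compact.

Let $x\in K^0$. Then $Q(x,z,0)\ge0$, and $h\ge0$, so $0\le\psi_h(x)\le\psi(x)$. If $V(x,z)=0$, concavity gives
$$\tau Q(x,z,d)\le Q(x,z,\tau d)\le h(\tau d)=o(\tau)\qquad(\tau\downarrow0).$$
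Hence $Q(x,z,\cdot)\le0$ and $\psi(x)=0$. □

**Remark 2.1.** No kernel guarantees Gâteaux differentiability. Take $m=0$, $C=int\,\mathbb R^2_+$ and $f_{1,2}(x,y)=-(1\pm\ell(x))\,\xi(y-x)$, with $\ell,\xi\in X^*\setminus\{0\}$. Then $\psi_h(0)=h^*(\xi)>0$, while $\psi_h(x)\le(1-|\ell(x)|)\psi_h(0)$ near $0$.

The next lemma allows us to treat subgradients of $h^*$ as if they were points of $X$.

**Lemma 2.1.** *Let $a\in\partial h^*(\xi)$ and $\eta_1,\eta_2,\ldots\in X^*$. There is a bounded sequence $(d_k)$ in $X$ such that*
$$\xi(d_k)\to a(\xi),\qquad h(d_k)\to a(\xi)-h^*(\xi),\qquad \eta_j(d_k)\to a(\eta_j)\quad\forall j.$$

**Proof.** We may assume $\eta_1=\xi$. Fix $k$. We claim that $(a(\eta_1),\dots,a(\eta_k),0)$ lies in the closure of the convex set
$$\{(\eta_1(d),\dots,\eta_k(d),\tau):\ d\in X,\ \tau\ge h(d)-\xi(d)+h^*(\xi)\}.$$
Otherwise, strict separation gives a linear combination $\eta$ of the $\eta_j$ and numbers $c\ge0$, $\varepsilon>0$ such that $\eta(d)-c\tau\le a(\eta)-\varepsilon$ on this set. As $\tau\ge0$ there, we may increase $c$ and then normalize it to $1$. This yields $h^*(\xi+\eta)-h^*(\xi)<a(\eta)$, a contradiction.

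Choose $d_k$ approximating the $k$-th point within $1/k$. The sequence is bounded because $h$ is superlinear. □

## 3 Smooth problems and reflexivity

By Troyanski's theorem [15], a reflexive space has an equivalent locally uniformly rotund norm. For $h=\frac12\|\cdot\|^2$ this means that
$$h(d_k)+h(d)-2h\big(\tfrac{d_k+d}2\big)\to0\quad\Longrightarrow\quad d_k\to d.\tag{3}$$

**Theorem 3.1.** *Let $X$ be reflexive and let the kernel $h$ satisfy (3). Then, for every $s$ and every smooth problem, $\psi_h$ is locally Lipschitz and directionally differentiable.*

**Proof.** By reflexivity and strict convexity, the supremum defining $V(x,z)$ is attained at a unique point $d(x,z)$. We show that this point depends continuously on $(x,z)$.

Let $(x_k,z_k)\to(x,z)$, $d_k:=d(x_k,z_k)$ and $d:=d(x,z)$. Then $\xi:=\nabla_dQ(x,z,d)\in\partial h(d)$, and $(d_k)$ is bounded by (2). Optimality and concavity give
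$$h(d_k)-h(d)\le Q(x_k,z_k,d_k)-Q(x_k,z_k,d)\le\xi(d_k-d)+o(1).$$
Moreover $2h(\frac{d_k+d}2)\ge2h(d)+\xi(d_k-d)$. Therefore (3) applies, and $d_k\to d$.

The increment $V(x',z)-V(x,z)$ lies between the values of $Q(x',z,\cdot)-Q(x,z,\cdot)$ at $d(x,z)$ and at $d(x',z)$. By the mean value theorem, $\nabla_xV(x,z)=\nabla_xQ(x,z,d(x,z))$, which is jointly continuous. Since $S$ is compact, $\psi_h$ is locally Lipschitz, and Danskin's theorem [2] gives
$$\psi_h'(x;v)=\min\{\nabla_xV(x,z)v:\ z\in S,\ V(x,z)=\psi_h(x)\}.\qquad\square$$

Without reflexivity, the continuity in Proposition 2.1 cannot be improved.

**Theorem 3.2.** *Let $X$ be nonreflexive, $h$ a kernel, $\ell\in X^*\setminus\{0\}$, and $\varphi:\mathbb R\to\mathbb R$ bounded and continuous. There are $\eta\in X^*$, $c\in\mathbb R$ and a real-analytic $g:X\times X\to\mathbb R$, concave in $y$ and with $g(x,x)>0$ for all $x$, such that the problem with $f(x,y)=-\eta(y-x)$, $C=(0,\infty)$, $D=\mathbb R_+$ satisfies, for every $s$,*
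$$\psi_h(x)=c+\varphi(\ell(x))\qquad\forall x\in X.$$

**Proof.** *Step 1: a positive quadratic that vanishes in the bidual.* Since $X^*$ is nonreflexive, Šmulian's criterion provides nonempty bounded closed convex sets $E_1\supseteq E_2\supseteq\cdots$ in $X^*$ with empty intersection. Choose $\omega_j\in E_j$ and a weak$^*$ cluster point $\omega$ of $(\omega_j)$. After discarding finitely many sets, $\omega\notin E_1$.

Put $\zeta_j:=\omega_j-\omega$. By separation, some $a_0\in X^{**}$ satisfies $a_0(\zeta_j)\ge2$ for all $j$. Ekeland's principle, applied to $h^*-a_0$, gives $\xi$ and $a\in\partial h^*(\xi)$ with $a$ so close to $a_0$ that $a(\zeta_j)\ge1$ for all $j$. Define
$$P(d):=\sum_{j\ge1}2^{-j}\big(\zeta_j(d)-a(\zeta_j)\big)^2 .$$
This is a continuous convex quadratic polynomial. It is positive on $X$, because $0$ is a cluster point of $(\zeta_j(d))$ for every $d$.

*Step 2: prescribing boundary values.* Uniform approximation gives $-\varphi=\sum_{k\ge0}\varphi_k$, with $\varphi_k\in C^\infty(\mathbb R)$ and $|\varphi_k|\le A8^{-k}$. Let $\beta\in C^\infty(\mathbb R)$ equal $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Set
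$$\Theta_0(t,\rho):=(1+A\|\beta''\|_\infty)\rho^2+\sum_{k\ge0}\beta(2^k\rho)\varphi_k(t).$$
For $\rho>0$ the sum is locally finite, so $\Theta_0$ is $C^\infty$ there. The series and its first two $\rho$-derivatives converge uniformly. Hence $\Theta_0(t,0)=-\varphi(t)$, $\partial_\rho^2\Theta_0\ge2$ and $\partial_\rho\Theta_0\ge2\rho$ for $\rho\ge0$.

Whitney's approximation theorem [16] gives a real-analytic $\Theta$ on $\mathbb R\times(0,\infty)$ whose derivatives of order at most two differ from those of $\Theta_0$ by less than $\min\{1,\rho\}$. Thus $\Theta$ is convex and increasing in $\rho$, is bounded in $t$ for each $\rho$, and satisfies
$$\Theta(t,\rho)\downarrow-\varphi(t)\qquad(\rho\downarrow0).\tag{4}$$

*Step 3: the problem.* Choose $c_0>\sup_t\Theta(t,P(0))$ and put
$$g(x,y):=c_0+\xi(y-x)-\Theta\big(\ell(x),P(y-x)\big).$$
Since $P>0$, this function is real-analytic. It is concave in $y$, and $g(x,x)>0$. By (1) and (4), the bounded function $B(t):=c_0+a(\xi)+\varphi(t)$ is positive. As $a\ne0$, we can choose $\eta$ with $a(\eta)\ge\sup B$.

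Apply Lemma 2.1 to $\eta,\zeta_1,\zeta_2,\dots$. By dominated convergence, $P(d_k)\to0$. Let $t=\ell(x)$. Every $(\mu,\lambda)\in S$ satisfies $\mu+\lambda\ge1$, so evaluation along $(d_k)$ gives
$$V(x,(\mu,\lambda))\ge\mu a(\eta)+\lambda B(t)-a(\xi)+h^*(\xi)\ge c_0+h^*(\xi)+\varphi(t).$$
On the other hand, (4) gives $V(x,(0,1))\le c_0+h^*(\xi)+\varphi(t)$. The claim follows with $c=c_0+h^*(\xi)$. □

If $\varphi$ has a finite right derivative at no point, then $\psi_h$ is nowhere directionally differentiable. Together with Theorem 3.1, this proves part 1 of Theorem 1.1.

## 4 Uniformly smooth problems and the norm of the multipliers

Under uniform smoothness, the first-order behaviour of $\psi_h$ is determined by a compact set in a finite-dimensional image space.

**Theorem 4.1.** *Let the problem be uniformly smooth. If $s\in\{1,\infty\}$, or if $h^*$ is Gâteaux differentiable, then $\psi_h$ is locally Lipschitz and directionally differentiable.*

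**Proof.** Local Lipschitz continuity follows from (2), since $G'$ is bounded on bounded sets. Fix $x,v$ and put $\Gamma_t(d):=G(x+tv,x+tv+d)$. Uniformly for $\|d\|\le R$,
$$\Gamma_t(d)=\Gamma_0(d)+t\dot\Gamma(d)+o(t),\tag{5}$$
where $\dot\Gamma$ is bounded and uniformly continuous on this ball. Consider the compact set
$$W:=cl\,\{(\Gamma_0(d),\dot\Gamma(d),h(d)):\|d\|\le R\}.$$
For $w=(u,\dot u,c)$ put $\mathcal A(z,w):=\langle z,u\rangle-c$ and $\mathcal B(z,w):=\langle z,\dot u\rangle$. By (2) and (5),
$$\psi_h(x+tv)=\gamma(t)+o(t),\qquad\gamma(t):=\min_{z\in S}\max_{w\in W}(\mathcal A+t\mathcal B)(z,w).$$
It remains to show that the bounded quotient $(\gamma(t)-\gamma(0))/t$ converges as $t\downarrow0$.

*Case 1: $s\in\{1,\infty\}$.* The set $S$ is a finite union of compact convex sets. A finite minimum of right-differentiable functions is right-differentiable, so we may assume that $S$ is convex. We may also replace $W$ by $conv\,W$. Then the game has a saddle point $(z_t,w_t)$ for each $t$. For any optimal strategies $\bar z,\bar w$ at $t=0$,
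$$\mathcal B(z_t,\bar w)\le\frac{\gamma(t)-\gamma(0)}t\le\mathcal B(\bar z,w_t).$$
Take for $\bar z$ a cluster point of $z_t$ along a sequence realizing the lower limit of the quotient. Take for $\bar w$ a cluster point of $w_t$ along one realizing the upper limit. Both are optimal at $t=0$, so both limits equal $\mathcal B(\bar z,\bar w)$.

*Case 2: $h^*$ is Gâteaux differentiable.* Let $W(z)$ be the set of maximizers of $\mathcal A(z,\cdot)$ on $W$. We claim that $\mathcal B(z,\cdot)$ is constant on $W(z)$.

Put $q_t:=\langle z,\Gamma_t\rangle$ and $\dot q:=\langle z,\dot\Gamma\rangle$. Two points $w,w'\in W(z)$ are limits of the images of two maximizing sequences $(d_k),(d'_k)$ for $q_0-h$. By the sandwich theorem, a continuous affine function lies between $q_0-V(x,z)$ and $h$. If $\xi$ is its linear part, both sequences also maximize $\xi-h$. Therefore
$$h^*(\xi+\tau\eta)\ge h^*(\xi)+\limsup_k\tau\eta(d_k)\qquad(\eta\in X^*,\ \tau\in\mathbb R).$$
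It follows that $\eta(d_k)$ converges to the derivative of $h^*$ at $\xi$ in the direction $\eta$. The same holds for $(d'_k)$, so $d_k-d'_k\to0$ weakly.

Given $\varepsilon>0$, Mazur's theorem yields convex combinations $d=\sum\alpha_kd_k$ and $d'=\sum\alpha_kd'_k$ with $\|d-d'\|\le\varepsilon$. We take the indices so large that all the terms are $\varepsilon$-maximizers, and that $\dot q(d_k)$, $\dot q(d_k')$ are within $\varepsilon$ of their limits. Convexity of $h$ gives
$$q_0(d)\le V(x,z)+h(d)\le\sum\alpha_kq_0(d_k)+\varepsilon.$$
By concavity of $q_t$ and (5),
$$0\le q_t(d)-\sum\alpha_kq_t(d_k)\le\varepsilon+t\Big[\dot q(d)-\sum\alpha_k\dot q(d_k)\Big]+o(t),$$
with a remainder that is uniform in the combination. Taking $t=\pm\sqrt\varepsilon$ shows that the bracket tends to $0$ with $\varepsilon$. Thus $\dot q(d)\to\mathcal B(z,w)$, and likewise $\dot q(d')\to\mathcal B(z,w')$. Uniform continuity of $\dot q$ proves the claim.

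Now let $z_t$ attain $\gamma(t)$ and let $w_t\in W(z_t)$. Then $\gamma(t)\ge\gamma(0)+t\mathcal B(z_t,w_t)$. By compactness, the lower limit of the quotient is at least $\mathcal B(\bar z,\bar w)$, for some $\bar z$ attaining $\gamma(0)$ and some $\bar w\in W(\bar z)$.

If $w'_t$ maximizes $(\mathcal A+t\mathcal B)(\bar z,\cdot)$, then $\gamma(t)\le\gamma(0)+t\mathcal B(\bar z,w'_t)$. All cluster points of $w'_t$ lie in $W(\bar z)$. By the claim, the upper limit is at most $\mathcal B(\bar z,\bar w)$. □

The converse exploits the curvature of $S$.

**Lemma 4.1.** *Let $1<s<\infty$. There are a closed convex cone $\Lambda\subseteq\mathbb R^3_+$ and vectors $e,b\in\mathbb R^3$, with $\langle e,\lambda\rangle\ge\|\lambda\|_s$ on $\Lambda$, such that*
$$\delta(t):=\min\{\langle e,\lambda\rangle-1+|\langle b-te,\lambda\rangle|:\ \lambda\in\Lambda,\ \|\lambda\|_s=1\}$$
*vanishes at $0$ and along a sequence $t_k\downarrow0$, while $\limsup_{t\downarrow0}\delta(t)/t>0$.*

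**Proof.** Let $e:=\theta\mathbf 1$, and let $\nu$ be the restriction of $\|\cdot\|_s$ to the plane $\Pi:=\{\lambda:\langle e,\lambda\rangle=1\}$. For $\theta$ slightly larger than $3^{1/s-1}$, the set $E:=\{\nu\le1\}$ is a two-dimensional compact convex set inside the open positive orthant. There the Hessian of the norm vanishes only in the radial direction, which is transversal to $\Pi$. Hence, for some $c_1,c_2>0$,
$$c_1|\lambda'-\lambda|^2\le\nu(\lambda')-\nu(\lambda)-\nu'(\lambda)(\lambda'-\lambda)\le c_2|\lambda'-\lambda|^2\qquad(\lambda,\lambda'\in E).\tag{6}$$
Fix $\lambda_0$ with $\nu(\lambda_0)=1$. Define $b$ by $\langle b,\lambda\rangle=-\nu'(\lambda_0)(\lambda-\lambda_0)$ on $\Pi$. By (6),
$$\langle b,\lambda\rangle-(1-\nu(\lambda))\asymp|\lambda-\lambda_0|^2\qquad(\lambda\in E),\tag{7}$$
where $\asymp$ denotes two-sided bounds with positive constants.

For all large $k$, choose $\lambda_k$ on the curve $\{\nu=1\}$ with $\langle b,\lambda_k\rangle=t_k:=4^{-k^2}$. Then $\lambda_k\to\lambda_0$. Let $\Lambda$ be the convex cone generated by these points and $\lambda_0$. It is closed, $\Lambda\cap\Pi\subseteq E$, and $\delta(0)=\delta(t_k)=0$.

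Suppose that $\delta(t)=o(t)$ along $t=\sqrt{t_kt_{k+1}}$. Rescaling the minimizers gives points $\lambda\in\Lambda\cap\Pi$ with $1-\nu(\lambda)=o(t)$ and $\langle b,\lambda\rangle=t+o(t)$. By (7), $|\lambda-\lambda_0|^2\asymp t$. Write $\lambda$ as a convex combination $\sum\alpha_j\lambda_j$. Averaging (6) gives
$$c_1\sum\alpha_j|\lambda_j-\lambda|^2\le1-\nu(\lambda)=o(t).$$
Some $\lambda_j$ therefore satisfies $|\lambda_j-\lambda_0|^2\asymp t$, and (7) gives $t_j\asymp t$. This is impossible, because $t_k/t_{k+1}\to\infty$. □

In the next two proofs, $\ell\in X^*\setminus\{0\}$ is arbitrary, $\ell(v)=1$ and $C=(0,\infty)$. We abbreviate
$$d=y-x,\qquad t=\ell(x),\qquad r=\langle e,\lambda\rangle,\qquad u=\langle b-te,\lambda\rangle.$$
In both we find constants $\Psi$ and $\varepsilon>0$ such that, for $|t|\le1$,
$$\psi_h(x)\ge\Psi+\min\{1,\varepsilon\delta(t)\},\quad\text{with equality if }\delta(t)=0.\tag{8}$$
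By Lemma 4.1, this implies that $\psi_h'(0;v)$ does not exist.

**Theorem 4.2.** *Let $1<s<\infty$, and let $h$ be a kernel whose conjugate is not Gâteaux differentiable. There is a problem with $f(x,y)=-\eta(y-x)$, $D=\Lambda^*$, and $g$ a polynomial of degree at most two that is affine in $y$, such that the Slater condition holds at every $x$, $0\in int\,K^0$, and $\psi_h$ is not directionally differentiable at $0$.*

**Proof.** Some $\partial h^*(\xi)$ contains a segment $[a_1,a_2]$ with $a_1\ne a_2$. After shortening it, we may assume that it misses $0$. By separation, there is $\eta\in X^*$ with $a_i(\eta)\ge2(1+a_i(\xi))$ for $i=1,2$. Choose $\zeta\in X^*$, $\kappa\in\mathbb R$ and $\varepsilon>0$ with
$$a_1(\zeta)-\kappa=\varepsilon,\qquad a_2(\zeta)-\kappa=-\varepsilon.$$
Since $e\in int\,D$, we can scale $(\zeta,\kappa,\varepsilon)$ so that $\varepsilon\le1$ and $e-\kappa b\in int\,D$. Put
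$$g(x,y):=(1+\xi(d))\,e+(\zeta(d)-\kappa)(b-te).$$
Then $g(x,x)\in int\,D$ near $0$. If $d\in X$ agrees with $\frac12(a_1+a_2)$ on $\xi$ and $\zeta$, then $g(x,x+d)$ is a positive multiple of $e$, by (1). So the Slater condition holds everywhere.

We have $V(x,(\mu,\lambda))=h^*(\mu\eta+r\xi+u\zeta)+r-\kappa u$. On $S$ we have $\mu+\|\lambda\|_s\ge1$, and hence
$$2\mu+r-1\ge\mu+r-\|\lambda\|_s\ge0.$$
Put $\Psi:=h^*(\xi)+1$. The subgradient inequality for $a_1$ or $a_2$, according to the sign of $u$, together with (1), gives
$$\begin{aligned}V(x,(\mu,\lambda))&\ge\Psi+(2\mu+r-1)(1+a_i(\xi))+\varepsilon|u|\\&\ge\Psi+\mu+\varepsilon\|\lambda\|_s\,\delta(t)\ \ge\ \Psi+\min\{1,\varepsilon\delta(t)\}.\end{aligned}$$
If $\delta(t)=0$, some $(0,\lambda)\in S$ has $r=1$ and $u=0$, and there $V=\Psi$. This proves (8). □

**Proof of Theorem 1.1, parts 2 and 3.** In view of Theorems 4.1 and 4.2, only the statement about norms remains. If the dual norm is Gâteaux differentiable, take $h=\frac12\|\cdot\|^2$.

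Conversely, let $h^*$ be Gâteaux differentiable. The set $\{\xi:h^*(\xi)+h^*(-\xi)\le1\}$ is a bounded, symmetric, weak$^*$ closed, convex neighbourhood of $0$. It is therefore the dual ball of an equivalent norm. At each boundary point, its normal cone is the ray generated by the derivative of the defining function. So the dual norm is Gâteaux differentiable away from $0$. □

**Remark 4.1.** Such a norm exists if $X$ is reflexive or $X^*$ is separable [4, Chapter II]. Thus $c_0$ qualifies in part 3 but not in part 1. In $\mathbb R^n$, part 3 says that the adequate kernels are exactly the strictly convex ones.

For spaces containing $\ell^1$, the cone $\Lambda^*$ can be replaced by an orthant. The first step below is a variant of Day's theorem [3] that $\ell^1(I)$ has no equivalent smooth norm when $I$ is uncountable.

**Theorem 4.3.** *Let $1<s<\infty$ and let $X$ contain an isomorphic copy of $\ell^1$. For every kernel $h$ there is a uniformly smooth problem, with $f(x,y)=-\eta(y-x)$, $D=\mathbb R^3_+$ and $g(x,x)\in int\,D$ for all $x$, such that $\psi_h$ is not directionally differentiable at $0$.*

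**Proof.** *Step 1: a large subdifferential.* The space $\ell^\infty$ is a quotient of $X^*$ and contains $\ell^1(I)$ for an uncountable $I$. Lifting the unit vectors, we may regard $\ell^1(I)$ as a subspace of $X^*$.

Take $N\ge2$ so large that $h^*-N\|\cdot\|_1$ has a negative value on $\ell^1(I)$. Ekeland's principle on this subspace gives $\xi\ne0$ such that
$$h^*(\xi+\zeta)\ge h^*(\xi)+\|\zeta\|_1$$
whenever $\zeta$ and $\xi$ have disjoint supports. Let $Y$ be spanned by five unit vectors outside the countable support of $\xi$. By the Hahn–Banach theorem, every functional in the unit ball of $Y^*$ extends to an element of $\partial h^*(\xi)$.

Choose such extensions at the vertices of a simplex having $0$ in its interior, and interpolate affinely. Then $a(\xi)$ is an affine function of $a|_Y$. It therefore equals a constant $\alpha$ near $0$ on a four-dimensional subspace of $Y^*$, and $\alpha>0$ by (1). Taking rescaled coordinates on this subspace, we obtain the following. For every $L>0$ there are $\zeta_0,\dots,\zeta_3\in X^*$ such that
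$$\forall w\in[-L,L]^4\quad\exists a\in\partial h^*(\xi):\qquad a(\xi)=\alpha,\quad a(\zeta_j)=w_j\ \ (0\le j\le3).\tag{9}$$

*Step 2: encoding the cone.* Let $\Delta$ be the unit simplex of $\mathbb R^3$. With distances taken in the $s$-norm, put
$$\sigma(\lambda):=\|\lambda\|_s+\max\{r,\|\lambda\|_s\}+dist(\lambda,\Lambda),$$
$$\pi(w):=\max_{\lambda\in\Delta}[\langle\lambda,w\rangle-\sigma(\lambda)],\qquad T(w):=w-\pi(w)\mathbf 1 .$$
The sublinear function $\sigma$ is strictly convex on $\Delta$. Hence $\pi$ is $C^1$, and $T$ has concave $C^1$ components, which are positive at $0$. For $\lambda\ge0$ we have $\langle\lambda,T(w)\rangle\le\sigma(\lambda)$, with equality if $w\in\partial\sigma(\lambda)$.

Let $L\ge1$ bound the coordinates of all subgradients of $\sigma$, and take the $\zeta_j$ from (9). Choose $M\ge1$ with $MT(0)-\alpha e\in int\,\mathbb R^3_+$. Put $\eta:=(2M+1)\xi/\alpha$ and
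$$g(x,y):=(\xi(d)-\alpha)\,e+M\,T(\zeta_1(d),\zeta_2(d),\zeta_3(d))+\zeta_0(d)(b-te).$$
The problem is convex and uniformly smooth, and $g(x,x)\in int\,\mathbb R^3_+$.

*Step 3: the estimate.* Lemma 2.1 and (9) give
$$V(x,(\mu,\lambda))\ge h^*(\xi)-\alpha+(2M+1)\mu+M\sigma(\lambda)+|u|.$$
A unit vector $\lambda$ lies within $2\,dist(\lambda,\Lambda)$ of a unit vector of $\Lambda$. Also, $(r-1)_++|u|$ is Lipschitz in $\lambda$, uniformly for $|t|\le1$. So there is $\varepsilon>0$ such that, for $\|\lambda\|_s=1$,
$$\sigma(\lambda)-2+|u|=(r-1)_++|u|+dist(\lambda,\Lambda)\ge\varepsilon\delta(t).$$
Homogeneity and $\mu+\|\lambda\|_s\ge1$ now give the inequality in (8), with $\Psi:=h^*(\xi)-\alpha+2M$. If $\delta(t)=0$, some $(0,\lambda)\in S$ has $r=1$, $u=0$ and $\sigma(\lambda)=2$, and there $V\le\Psi$. □

Letting the regularizing term depend on $x$ in a Lipschitz way does not remove these obstructions.

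**Corollary 4.1.** *Let $H:X\times X\to\mathbb R$ be Lipschitz on bounded sets. Suppose that each $H(x,x+\cdot)$ is a kernel, superlinear uniformly for $x$ near $0$. Define $\psi_H$ with $H(x,y)$ in place of $h(y-x)$. Then $\psi_H$ is not directionally differentiable at $0$:*

1. *for some smooth problem, if $X$ is nonreflexive;*
2. *for some uniformly smooth problem, if $1<s<\infty$ and $X$ has no equivalent norm with Gâteaux differentiable dual norm.*

**Proof.** Put $h:=H(0,\cdot)$. Apply Theorem 3.2 with $\varphi(t)=t\sin(1/t)$ in the first case, and Theorem 4.2 in the second. In both constructions $G(x,x+d)$ depends on $x$ only through $t=\ell(x)$. For $|t|\le1$ and $x$ near $0$, the radius in (2) can thus be chosen for both $H$ and $h$ independently of $\ell$. Hence $|\psi_H(x)-\psi_h(x)|\le L\|x\|$ near $0$, with $L$ independent of $\ell$.

Replacing $\ell$ by $N\ell$ multiplies by $N$ the gap between the upper and lower derivatives of $\psi_h$ at $0$ along the fixed vector $v$. For large $N$ this gap exceeds $2L\|v\|$. □

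**Example 4.1.** With the usual quadratic term, the failure occurs already for an unconstrained monotone affine vector variational inequality. Let $X=\ell^1$, with coordinates $x_0,x_1,\dots$, and let $h=\frac12\|\cdot\|_1^2$, $s=2$, $m=0$, $C=int\,\mathbb R^2_+$. With $\tau_k:=2^{1-k}$, put $f_i(x,y):=F_i(x)(y-x)$, where
$$F_1(x):=(1+x_0,\,1-\tau_1^2,\,1-\tau_2^2,\dots),\qquad F_2(x):=(0,\,2\tau_1,\,2\tau_2,\dots).$$
Write $\mu=(1,\tau)/\sqrt{1+\tau^2}$ and $q(\tau):=\sup_k(2\tau_k\tau-\tau_k^2)$. For $v=(1,0,0,\dots)$ and $t\ge0$,
$$2\psi_h(tv)=\inf_{\tau\ge0}\frac{(1+\max\{t,q(\tau)\})^2}{1+\tau^2}.$$
For $k\ge2$, the $k$-th term of $q$ is active on $[\frac34\tau_k,\frac32\tau_k]$, and the first is active on $[\frac34,\infty)$. On each piece, the derivative of $(1+q)/\sqrt{1+\tau^2}$ has the sign of $2\tau_k-\tau(1-\tau_k^2)$, which is positive. So the infimum is attained where $q(\tau)=t$.

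For $t=\tau_k^2$ this gives $\tau^2=t$, and for $t=2\tau_k^2$ it gives $\tau^2=\frac98t$. Along these two sequences, $(\psi_h(tv)-\psi_h(0))/t$ tends to $\frac12$ and to $\frac7{16}$, respectively. By Theorem 4.1, replacing $s=2$ by $s=1$ restores directional differentiability.

If only polyhedral cones are admitted, Theorems 4.1 and 4.3 leave one case of the existence question in part 3 undecided: spaces that contain no copy of $\ell^1$ and have no equivalent norm with Gâteaux differentiable dual norm.
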